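\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Minimax Personalized Federated Learning\\ on Every Wasserstein Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peer-based personalization lets clients learn from each other according to how
similar their distributions are. We determine what this similarity is worth.
From any matrix of Wasserstein distances between $n$ clients, and any sample
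sizes, we compute a radius for each client. For bounded Lipschitz losses with at
least $\log n$ parameters, the minimax average excess risk equals the average
radius up to universal constants. This rate is attained by a hard clustering,
however intricately the clients overlap. For convex losses and equal sample
sizes, the same holds up to a factor $O(\log\log n)$. We then remove the need to
know the distances. With $N$ samples per client, one estimator recovers every
client's distribution as well as an oracle that pools its true neighbors, up to
a constant factor and a dimension-free term of order $\sqrt{\log(nN)/N}$. A
large federation can therefore learn its pairwise Wasserstein distances far more
accurately than any two clients can on their own.
\end{abstract}

\section{Introduction}

In federated learning (FL), many clients train models together while each holds
only a small dataset \cite{McMahan}. When the clients' distributions differ, one
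shared model is biased, while separately trained models are noisy. Personalized
federated learning (PFL) looks for the best compromise between the two.

Peer-based methods reach this compromise by letting each client learn from those
that resemble it. The simplest ones partition the clients and train one model
per cluster \cite{Ghosh,Mansour}. Since resemblance is not transitive, a
partition seems to waste information, and many methods replace it with a
weighted graph \cite{Dinh,Ye}. Erickson and Johansson \cite{EJ} give this idea a
distributional basis. They bound the differences between ideal models by the
1-Wasserstein distances between clients, and their method \textsc{Karula}
imposes such bounds as constraints, with distances approximated from the local
datasets. They analyze the resulting optimization algorithm, but not the risk of
the models it returns. Two questions therefore remain:
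\begin{center}\it
How much can be gained from the Wasserstein distances between clients,\\
and can the clients learn these distances from their own data?
\end{center}

For one designated client, the first question has been answered \cite{Even}.
The objective of PFL is an average over clients, and this is a different
problem. Neighborhoods overlap, so distributions that are hard for one client
may be forced to be easy for the others. The second question meets the curse of
dimensionality: two datasets of size $N$ in dimension $s$ determine their
distance only to accuracy about $N^{-1/s}$ \cite{NWR}.

\paragraph{Contributions.}
\begin{itemize}
\item We find the minimax risk for every distance matrix, all sample sizes and
every weighting of the clients, once the model complexity $d$ is at least
$\log n$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). One hard
clustering is optimal for all weightings. For smaller $d$ our bounds differ by a
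factor of order $(\log n)/d$, and this factor is sharp.

\item For convex Lipschitz losses, the same formula gives the minimax average
risk up to $O(\log\log n)$ (Theorem~\ref{thm:convex}). We do not know whether
this factor is necessary.

\item We give an estimator that is told neither the distances nor the task, and
that estimates each client's distribution in Wasserstein distance nearly as well
as pooling its true neighbors would (Theorem~\ref{thm:adapt}). It yields all
pairwise distances at the same accuracy.
\end{itemize}

\paragraph{Notation.} Logarithms are natural unless a base is shown. The letters
$c,C$ denote positive universal constants that may change from line to line, and
$x\asymp y$ means $cy\le x\le Cy$. We write $[n]=\{1,\dots,n\}$,
$x_+=\max\{x,0\}$ and $\mu(g)=\int g\,d\mu$. The 1-Wasserstein distance is $\W$.

\section{Related work}

\paragraph{Known similarity.} Upper bounds for pooling the data of nearby
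sources go back to Crammer, Kearns and Wortman \cite{Crammer}, and bounds of
this type have been used to form coalitions \cite{Bao}. Chen, Zheng, Long and Su
\cite{Chen} find minimax rates when heterogeneity is summarized by one radius
around a global model. The closest work is by Even, Massouli\'e and Scaman
\cite{Even}. For convex losses and arbitrary pairwise bounds, they show that the
sample complexity of a designated client is governed by the number of clients
near it, and they give algorithms for the average risk. Their hard instance
depends on the designated client, so it gives no matching lower bound for the
average. The usual lower bounds for average risk in metric regression use
disjoint balls and a doubling assumption \cite{Kpotufe}. We assume nothing about
the metric.

\paragraph{Learned similarity.} Adaptation to unknown sources has a cost in
general \cite{HK,CM}. Fermanian, Le Bars and Bellet \cite{Fermanian} learn
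collaboration weights by averaging kernel mean embeddings, which uses the
Hilbert structure of kernel distances. Our estimator needs no such structure.
Like list-decodable learners \cite{CSV,Das}, it builds a short list from which
each client then selects. The selection step is Yatracos's \cite{Yatracos}. The
list is drawn from a two-level Gibbs distribution of the kind introduced by
Baraud \cite{Baraud}. To obtain a guarantee for each client, we use the
stability of the exponential mechanism \cite{MT} in the manner of adaptive data
analysis \cite{Dwork}.

\paragraph{Metric techniques.} Our radii and greedy clustering adapt the
facility location algorithm of Mettu and Plaxton \cite{MP}. The lower bounds use
the random partitions of Calinescu, Karloff and Rabani \cite{CKR} with the
padding estimate of Mendel and Naor \cite{MN}, and the ball-growing argument
from Indyk's nearest neighbor structure for $\ell_\infty$ \cite{Indyk}. We prove
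the versions that we need.

\section{Proposed method}

This section defines the radii, gives the clustering that attains them, and then
treats unknown distances. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Main idea}

There are $n\ge2$ clients. Client $i$ holds $N_i\ge1$ samples from a
distribution $\mu_i$ with finite first moment on a Polish metric space $Z$, and
all samples are independent. The loss $\ell\colon\Theta\times Z\to\R$ is known,
and $f_i(\theta)=\E_{z\sim\mu_i}\ell(\theta,z)$. An algorithm sees all the data,
may be randomized, and returns $\hat\theta_1,\dots,\hat\theta_n\in\Theta$. The
excess risk of client $i$ is
\[
\Risk_i=\E f_i(\hat\theta_i)-\min_{\theta\in\Theta}f_i(\theta).
\]

\begin{assumption}[Similarity]\label{as:sim}
The function $\ell(\theta,\cdot)$ is $1$-Lipschitz for every $\theta$, and
$\W(\mu_i,\mu_j)\le D_{ij}$ for a pseudometric $D$ on $[n]$.
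\end{assumption}

This is the Lipschitz assumption of \cite{EJ}, imposed on all models and not
only on the ideal ones. It implies $|f_i(\theta)-f_j(\theta)|\le D_{ij}$. Any
other Lipschitz constant can be absorbed into $D$.

\begin{assumption}[Model class]\label{as:class}
One of the following holds, with the stated complexity $d$.
\begin{itemize}
\item[(F)] $\Theta$ has $M\ge2$ elements and $\ell\in[0,1]$. Here $d=\log M$.
\item[(P)] $\Theta$ is the Euclidean unit ball of $\R^d$, $\ell\in[0,1]$, and
$\ell(\cdot,z)$ is $1$-Lipschitz.
\item[(C)] $\Theta$ is a closed convex subset of a Euclidean unit ball of any
dimension, and $\ell(\cdot,z)$ is convex and $1$-Lipschitz. Here $d=1$.
\end{itemize}
\end{assumption}

In each case, $m$ samples from one distribution give excess risk
$O(\sqrt{d/m})$. Let $B(i,r)=\{j:D_{ij}\le r\}$ and
$N(i,r)=\sum_{j\in B(i,r)}N_j$. Pooling the data in $B(i,r)$ costs client $i$ a
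bias of order $r$ and a sampling error of order $\sqrt{d/N(i,r)}$. The
\emph{radius} of client $i$ balances the two:
\begin{equation}\label{eq:radius}
r_i=\min\Bigl\{1,\ \min\{r>0:\ r^2N(i,r)\ge d\}\Bigr\}.
\end{equation}

\subsection{Algorithm}\label{ssec:alg}

Given $D$, the server clusters the clients as follows.
\begin{enumerate}
\item Scan the clients in order of increasing radius. Make $i$ a \emph{center}
if no earlier center lies in $B(i,2r_i)$.
\item The \emph{core} of a center $u$ is $B(u,r_u)$, and its members join the
cluster of $u$. The cores are disjoint. A client $i$ in no core joins an earlier
center in $B(i,2r_i)$.
\item Each cluster trains one model on the data of its core. It minimizes the
empirical risk in cases (F) and (P). In case (C) it averages the iterates of one
pass of projected subgradient descent, with step size $2/\sqrt m$ for $m$
samples.
\end{enumerate}

\begin{thm}\label{thm:upper}
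Under Assumptions~\ref{as:sim} and \ref{as:class}, this algorithm satisfies
$\Risk_i\le Cr_i$ for every $i$.
\end{thm}

\paragraph{Complexity.} The clustering takes $O(n^2\log n)$ time, once. After
that, each client helps to train at most one model, and no pairwise variables
are stored.

\subsection{Learning the dissimilarities}\label{ssec:learn}

Empirical distances cannot resolve $D$ below the local sampling error. By
Jensen's inequality, $\E\W(\hat\mu_i,\hat\mu_j)$ is at least
$\E\W(\hat\mu_i,\mu_j)$ and at least $\W(\mu_i,\mu_j)$ when $i\ne j$. Hence it
is at least $\frac12\E\W(\hat\mu_i,\mu_i)$, even for identical clients. We
instead estimate the distributions jointly.

Let $\G$ be a class of measurable functions $Z\to[0,1]$ that is compact in the
supremum norm, and put $\|\mu-\nu\|_\G=\max_{g\in\G}|\mu(g)-\nu(g)|$. If $Z$ is
compact with diameter at most $1$ and $\G$ consists of all $1$-Lipschitz
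functions into $[0,1]$, this distance is $\W$. Suppose each client has three
batches of $N$ samples, with empirical distributions
$\hat\mu_j,\hat\mu_j',\hat\mu_j''$. For nonempty $S\subset[n]$, let $\mu_S$ and
$\nu_S$ be the averages of $\mu_j$ and of $\hat\mu_j$ over $j\in S$. An oracle
that chooses the best neighbors for client $i$ guarantees the error
\begin{equation}\label{eq:oracle}
R_i=\min_{S\ni i}\Bigl\{\max_{j\in S}\|\mu_i-\mu_j\|_\G+\E\|\nu_S-\mu_S\|_\G\Bigr\}.
\end{equation}

A client cannot select among all the $\nu_S$ by itself, since there are
exponentially many. The estimator first reduces them to a short list. Put
$\tau_0=5\sqrt{\log(nN)/N}$ and $\beta=10\log(nN)$.
\begin{enumerate}
\item For all nonempty $S,S'$, choose $g_{SS'}\in\G$ that attains
$\|\nu_S-\nu_{S'}\|_\G$.
\item An \emph{assignment} $a=(a_1,\dots,a_n)$ gives each client a nonempty
subset of $[n]$. Define a prior $\Pi$ on assignments as follows. Fill $n$ slots
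with independent sets of law $\pi(S)=1/\bigl(n\binom n{|S|}\bigr)$, and let each
client take the set in an independent uniformly random slot.
\item For each $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots,2^N\tau_0\}$, define
\[
\psi_j(S,S')=\mathbf 1\bigl\{|\nu_S(g_{SS'})-\hat\mu_j'(g_{SS'})|>2\tau\bigr\},
\qquad H(a,b)=\sum_{j}\psi_j(a_j,b_j),
\]
and $\Psi(a)=\sum_b\Pi(b)e^{\beta H(a,b)}$. Draw one assignment from the law
$\mathsf G(a)\propto\Pi(a)/\Psi(a)$, and add its $n$ sets to a list $\mathcal L$.
\item Client $i$ returns $\tilde\mu_i=\nu_S$, where $S\in\mathcal L$ minimizes
$\max_{S',S''\in\mathcal L}|\nu_S(g_{S'S''})-\hat\mu_i''(g_{S'S''})|$.
\end{enumerate}
Here $H(a,b)$ counts the clients for whom $b$ exposes $a$ as inaccurate. Thus
$\mathsf G$ favors assignments that no group of clients can refute together.

\begin{thm}\label{thm:adapt}
For all $\mu_1,\dots,\mu_n$, with probability at least $1-1/(nN)$,
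\[
\|\tilde\mu_i-\mu_i\|_\G\le 60R_i+160\sqrt{\log(nN)/N}\qquad\text{for every }i.
\]
\end{thm}

The additive term does not depend on $Z$ or $\G$. For $\W$, the estimate
$\tilde\mu_i$ serves all Lipschitz losses at once, and the triangle inequality
gives all pairwise distances.

\begin{cor}\label{cor:dist}
Let $Z=[0,1]^s$ with the supremum metric, where $s\ge3$. Suppose that for all
$r\le1$, each client has at least $\kappa nr^q$ clients within $\W$-distance
$r$. Then, with probability at least $1-1/(nN)$,
\[
\max_{i,j}\bigl|\W(\tilde\mu_i,\tilde\mu_j)-\W(\mu_i,\mu_j)\bigr|
\le C_{s,\kappa}\,(nN)^{-1/(s+q)}+320\sqrt{\log(nN)/N}.
\]
\end{cor}

For $n\asymp N^{(s+q)/2}$, this is the parametric rate up to a logarithm. With
only two clients, every estimator has worst-case error at least of order
$(N\log N)^{-1/s}$ \cite{NWR}.

\begin{remark}
An additive term of order $\sqrt{(\log n)/N}$ is necessary for large $n$ and
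$N\ge\log n$. Take $O(\log n)$ points with the discrete metric. For any
$\gamma\le1/2$, the Varshamov--Gilbert bound gives $\lfloor\sqrt n\rfloor$
distributions on them with pairwise distances at least $c\gamma$ and
Kullback--Leibler divergences at most $C\gamma^2$. Divide clients $2,\dots,n$
evenly among these, and give client $1$ a uniformly random one. Then
$R_1\le Cn^{-1/4}\sqrt{(\log n)/N}$. If $\gamma$ is a small multiple of
$\sqrt{(\log n)/N}$, Fano's inequality forces an error of order $\gamma$ for
client $1$ with constant probability.
\end{remark}

\section{Minimax analysis}

We now show that the radii cannot be improved. The lower bounds hold for
algorithms that know the exact distances and have unlimited computation and
communication.

\begin{thm}\label{thm:main}
Fix any pseudometric $D$, any sample sizes, and a model class of type (F) or
(P). There are a data space, a loss, and a prior on $(\mu_1,\dots,\mu_n)$ with
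the following properties. Every draw satisfies Assumptions~\ref{as:sim} and
\ref{as:class}, with $\W(\mu_i,\mu_j)=D_{ij}$ for all $i,j$. For every
algorithm, the excess risks averaged over the prior satisfy
\[
\E\,\Risk_i\ \ge\ \frac{c\,r_i}{1+(\log n)/d}\qquad\text{for every client }i.
\]
\end{thm}

The same prior serves all clients. The proof places a hidden good model near
almost every client and lets the regions where these models are good overlap.
It then shows that a client is unlikely to find any of the models that would
help it.

For weights $w_i\ge0$, let $\mathfrak R(w)$ be the minimax value of
$\sum_iw_i\Risk_i$ over distributions that satisfy Assumption~\ref{as:sim}, for
the worst data space and loss of the given type. Write $\mathfrak R$ when all
$w_i=1/n$. Theorems~\ref{thm:upper} and \ref{thm:main} give the following.

\begin{cor}\label{cor:main}
In cases (F) and (P) with $d\ge\log n$, for all $D$, all sample sizes and all
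$w$,
\[
\mathfrak R(w)\asymp\sum_{i=1}^nw_ir_i ,
\]
and the clustering of Section~\ref{ssec:alg} attains this rate.
\end{cor}

In particular, favoring some clients cannot lower their worst-case risk by more
than a constant factor. For equal sample sizes, we may also apply
Theorem~\ref{thm:adapt} with $\G=\{\ell(\theta,\cdot):\theta\in\Theta\}$, for
which $R_i\le Cr_i$. Minimizing the risk under $\tilde\mu_i$ then attains the
optimal rate without knowledge of $D$ whenever $r_i\ge\sqrt{\log(nN)/N}$.

The convex case is more delicate. The gradient noise has total variance at most
one, so overlapping regions must share the noise that hides them. We balance the
overlap of each region against its size.

\begin{thm}\label{thm:convex}
In case (C) with equal sample sizes, for every pseudometric $D$,
\[
\frac{c}{\log\log(8n)}\cdot\frac1n\sum_{i=1}^nr_i\ \le\ \mathfrak R\ \le\ \frac Cn\sum_{i=1}^nr_i .
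\]
The lower bound holds for a linear loss and with $\W(\mu_i,\mu_j)=D_{ij}$.
\end{thm}

\section{Examples}

Two geometries show that the condition $d\ge\log n$ matters.

\paragraph{Expanders.} On an expander, a small model class cannot be hard for
all clients at once. This shows that the factor in Theorem~\ref{thm:main} is
sharp.

\begin{prop}\label{prop:expander}
For infinitely many $n$ and every $2\le M\le n$, there are $D$ and equal sample
sizes for which, in case (F),
$\mathfrak R\le C\frac{d}{\log n}\cdot\frac1n\sum_ir_i$.
\end{prop}

\paragraph{Overlapping tastes.} Erickson and Johansson \cite{EJ} argue against
clustering with an example of listeners whose musical tastes partly overlap. The
natural model for this is the Hamming cube. Call an algorithm a \emph{hard
clustering method} if it fixes a partition before seeing the data and gives each
cluster one model, computed from that cluster's data.

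\begin{prop}\label{prop:cube}
Let the clients be the points of $\{\pm1\}^k$, with $n=2^k$ large and $N$
samples each. Let $D$ be $n^{-1/4}N^{-1/2}$ times the Hamming distance. In case
(F) with $M=2$, there is a loss for which every hard clustering method has
worst-case average risk at least $c\sqrt{\log n}\;\mathfrak R$.
\end{prop}

Overlap does therefore defeat clustering when there are very few models. By
Corollary~\ref{cor:main}, the effect disappears from the worst case once
$d\ge\log n$.

\section{Discussion}

For model classes of complexity at least $\log n$, the worst-case value of a
Wasserstein distance matrix is captured by the $n$ radii in \eqref{eq:radius},
and a partition is enough to realize it. A graph-based method can improve on
clustering by more than a constant only by using structure that our assumptions
leave out. The distances themselves can be learned jointly, at a cost that does
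not depend on the dimension of the data.

\paragraph{Limitations and extensions.} The lower bounds take the worst loss in
a class, on a data space with the supremum norm. A particular loss or ground
metric may be easier, so they do not conflict with the empirical gains reported
in \cite{EJ}. In the convex case a factor $\log\log n$ remains open, and we have
not treated the faster rates available under quadratic growth. The estimator of
Section~\ref{ssec:learn} takes exponential time and uses the pooled data, so
Theorem~\ref{thm:adapt} is a statistical result only. It would be valuable to
find an efficient or private version.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Technical lemmas}

\begin{lem}\label{lem:radii}
The radii are positive and satisfy $|r_i-r_j|\le D_{ij}$. If $r<r_i$, then
$N(i,r)\le d/r_i^2$. If $r_i<1$, then $N(i,r_i)\ge d/r_i^2$.
\end{lem}
\begin{proof}
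The function $r\mapsto r^2N(i,r)$ is increasing and right-continuous, and it
tends to $0$ at $0$. Hence the inner minimum in \eqref{eq:radius} exists and is
positive, which also gives the last claim. The inclusion
$B(i,r)\subset B(j,r+D_{ij})$ gives the Lipschitz bound. If $r<r'<r_i$, then
$N(i,r)\le N(i,r')<d/r'^2$, and we let $r'$ tend to $r_i$.
\end{proof}

Both lower bounds are built from bump functions. For an integer $k\ge0$, let
$X_k=\{i:2^{-k}\le r_i<2^{1-k}\}$, and let $X_{-1}=\emptyset$. Given an integer
$\Lambda\ge1$, put $\delta_k=2^{-k}/(8\Lambda)$. A nonempty set $A\subset X_k$
defines a \emph{bump of scale $k$} and its support,
\[
b_A(j)=\Bigl(\delta_k-\min_{i\in A}D_{ij}\Bigr)_+,\qquad S_A=\{j:b_A(j)>0\}.
\]

\begin{lem}\label{lem:bumps}
\emph{(a)} A sum of bumps with disjoint supports is $1$-Lipschitz for $D$.
\emph{(b)} If $A,A'\subset X_k$ are more than $2\delta_k$ apart, then $S_A$ and
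$S_{A'}$ are disjoint.
\emph{(c)} A bump of scale $k$ is supported in $X_{k-1}\cup X_k\cup X_{k+1}$.
Bumps whose scales differ by at least two have disjoint supports.
\end{lem}
\begin{proof}
The sum in (a) is a maximum of $1$-Lipschitz functions, and (b) is the triangle
inequality. By Lemma~\ref{lem:radii}, every $j\in S_A$ has
$\frac78\,2^{-k}<r_j<\frac{17}8\,2^{-k}$. This gives (c), since
$\frac{17}{32}<\frac78$.
\end{proof}

\begin{lem}\label{lem:real}
Let $v_1,\dots,v_n$ be vectors with $\|v_i-v_j\|_\infty\le D_{ij}$, and let
$\xi$ be a Gaussian vector. Let $\mu_i$ be the law of
$(D_{i1},\dots,D_{in},\,v_i+\xi)$. Then $\W(\mu_i,\mu_j)=D_{ij}$ for the
supremum norm.
\end{lem}
\begin{proof}
The first $n$ coordinates of samples from $\mu_i$ and $\mu_j$ are always at
distance $D_{ij}$. The coupling that uses the same $\xi$ attains this distance.
\end{proof}

The losses below ignore the first $n$ coordinates, and $z$ denotes the rest.

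\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If center $u$ precedes center $u'$, then $D_{uu'}>2r_{u'}\ge r_u+r_{u'}$, so the
cores are disjoint.

Let $i$ belong to the cluster of $u$. We claim that $r_u\le2r_i$ and that the
core lies in $B(i,4r_i)$. If $i$ is outside the core, this follows from
$r_u\le r_i$ and $D_{iu}\le2r_i$. Suppose $i$ is in the core and $r_i<r_u/2$.
Then $i$ was scanned before $u$, so some center preceding $u$ lies within $2r_i$
of $i$. That center lies within $2r_u$ of $u$, which is impossible. Thus
$r_u\le2r_i$, and the claim follows.

The excess risk never exceeds $2$, so we may assume $r_u<1$. The core then holds
$m\ge d/r_u^2$ samples. In cases (F) and (P), let $\hat f$ be its empirical
risk. Hoeffding's maximal inequality and Dudley's entropy bound, respectively,
give $\E\sup_\theta|\hat f-\E\hat f|\le C\sqrt{d/m}$. Neither requires identical
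distributions. Hence
\[
\Risk_i\le2\,\E\sup_\theta|\hat f-f_i|\le Cr_u+8r_i\le Cr_i .
\]
In case (C), the iterates have regret at most $2\sqrt m$ \cite{Zinkevich}. Each
iterate is independent of the sample used at that step, and the risk of the
client that owns this sample is within $4r_i$ of $f_i$. By convexity,
$\Risk_i\le2/\sqrt m+8r_i\le12r_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt} and Corollary~\ref{cor:dist}}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Put $\zeta=1/(nN)\le1/2$, so that $e^{-\beta}=\zeta^{10}$ and
$e^{-2N\tau_0^2}=\zeta^{50}$. Fix $i$, and let $K$ be a set that attains
\eqref{eq:oracle}. Since $R_i\le1$ and $2^N\tau_0\ge2+\tau_0$, one of the
thresholds satisfies
\[
2R_i+\tau_0\le\tau\le4R_i+2\tau_0 .
\]
We consider the assignment drawn at this threshold. By McDiarmid's inequality,
$\|\nu_K-\mu_K\|_\G$ exceeds its mean by more than $\tau_0$ with probability at
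most $\zeta^{50}$. Outside this event,
\begin{equation}\label{eq:good}
\|\nu_K-\mu_j\|_\G\le\tau\qquad\text{for all }j\in K.
\end{equation}
Condition on first batches that satisfy \eqref{eq:good}. Call $(S,S')$
\emph{accurate for $j$} if
$|\hat\mu_j'(g_{SS'})-\mu_j(g_{SS'})|\le\tau_0$. For $j\in K$, the bound
\eqref{eq:good} has two consequences:
\begin{itemize}
\item[(i)] if $(K,S')$ is accurate for $j$, then $\psi_j(K,S')=0$;
\item[(ii)] if $(S,K)$ is accurate for $j$ and $\|\nu_S-\nu_K\|_\G>4\tau$, then
$\psi_j(S,K)=1$.
\end{itemize}

\emph{Step 1: the sampled tests are accurate.} Let $a^K$ be the assignment
obtained from $a$ by giving the set $K$ to every $j\in K$. Define
$\mathsf G(b\mid a)=\Pi(b)e^{\beta H(a,b)}/\Psi(a)$. Draw $a$ from $\mathsf G$
and then $b$ from $\mathsf G(\cdot\mid a^K)$.

Changing the second batch of client $j$ changes $H$ by at most $1$. It therefore
changes each of $\mathsf G(a)$ and $\mathsf G(b\mid a^K)$ by a factor of at most
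$e^{2\beta}$. So the law of $(a,b)$ is at most $e^{4\beta}$ times the law
obtained when that batch is replaced by a fixed one. Under the latter law,
$(a,b)$ is independent of the true batch, and Hoeffding's inequality applies.
Each of $(a_j,K)$ and $(K,b_j)$ is thus inaccurate for $j$ with probability at
most $2e^{4\beta}\zeta^{50}=2\zeta^{10}$.

Call $a$ \emph{regular} if $(a_j,K)$ is accurate for every $j\in K$, and
\[
\mathsf G\bigl(\{b:(K,b_j)\text{ is accurate for every }j\in K\}\mid a^K\bigr)\ge\tfrac12 .
\]
By a union bound and Markov's inequality, the sampled $a$ fails to be regular
with probability at most $6\zeta^9$.

\emph{Step 2: some member of $K$ receives a good set.} Condition on the slots
chosen by the clients outside $K$ and on the contents of those slots. At least
one slot is unused. It contains $K$ with probability $\pi(K)\ge n^{-|K|-1}$, and
all members of $K$ choose it with probability $n^{-|K|}$. Hence
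\begin{equation}\label{eq:prior}
\Pi\bigl(a_j=K\text{ for all }j\in K\bigm|(a_j)_{j\notin K}\bigr)\ge\omega:=n^{-3|K|}.
\end{equation}
Call $a$ \emph{bad} if $\|\nu_{a_j}-\nu_K\|_\G>4\tau$ for all $j\in K$. Let $a$
be regular and bad, and put
\[
\Psi_0=\sum_b\Pi(b)\exp\Bigl(\beta\sum_{j\notin K}\psi_j(a_j,b_j)\Bigr).
\]
Regularity and (i) give $\Psi(a^K)\le2\Psi_0$. Keeping only the terms with
$b=b^K$, and using (ii) and \eqref{eq:prior}, gives
$\Psi(a)\ge\omega e^{\beta|K|}\Psi_0$. Therefore
\[
\mathsf G(a)\le\frac{2}{\omega e^{\beta|K|}}\cdot\frac{\Pi(a)}{\Pi(a^K)}\,\mathsf G(a^K).
\]
By \eqref{eq:prior}, the ratios $\Pi(a)/\Pi(a^K)$ sum to at most $1/\omega$ over
all $a$ with a given $a^K$. The regular bad assignments thus have total
probability at most $2\omega^{-2}e^{-\beta|K|}\le2\zeta^4$. If the sampled $a$
is not bad, then by \eqref{eq:good} the list contains a set $S^\star$ with
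$\|\nu_{S^\star}-\mu_i\|_\G\le5\tau$.

\emph{Step 3: selection.} The list has at most $2/\zeta$ members and is
independent of the third batches. Except with probability $8\zeta^{48}$, we have
$|\hat\mu_i''(g)-\mu_i(g)|\le\tau_0$ for all tests $g$ in the last step of the
estimator. The criterion in that step is then at most $5\tau+\tau_0$ at
$S^\star$, and hence also at the selected set. Using the test that belongs to
these two sets, we get $\|\tilde\mu_i-\nu_{S^\star}\|_\G\le10\tau+2\tau_0$. So
\[
\|\tilde\mu_i-\mu_i\|_\G\le15\tau+2\tau_0\le60R_i+32\tau_0 .
\]
The failure probabilities add up to at most $3\zeta^4$. A union bound over $i$
gives $3\zeta^3\le\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
For probability measures on the cube and any $J\ge0$,
\cite[Proposition~1]{WB} gives
\[
\W(\mu,\nu)\le2^{-J}+\sum_{l=1}^J2^{1-l}\sum_{Q}|\mu(Q)-\nu(Q)|,
\]
where the inner sum is over dyadic cubes of side $2^{-l}$. Let $m=N|S|$. The
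variable $\nu_S(Q)$ has mean $\mu_S(Q)$ and variance at most $\mu_S(Q)/m$, so
the inner sum has mean at most $\sqrt{2^{ls}/m}$. Choosing $2^J\asymp m^{1/s}$
gives $\E\W(\nu_S,\mu_S)\le C_sm^{-1/s}$. Now let $S$ consist of the clients
within distance $r=(nN)^{-1/(s+q)}$ of $i$. Then $m\ge\kappa r^{-s}$, so
$R_i\le C_{s,\kappa}r$. Apply Theorem~\ref{thm:adapt} and the triangle
inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
In case (P), put $M=2^d$. In both cases, let
\[
T=\lfloor M^{1/10}\rfloor,\qquad Q=\lfloor M/T\rfloor,\qquad
\Lambda=\Bigl\lceil\frac{\log n}{\log(2T)}\Bigr\rceil .
\]
Then $Q\ge\max\{2,T^9,\sqrt M\}$, so $\log Q\ge d/3$. Since $2T\ge M^{1/10}$, we
also have $\Lambda\le C(1+(\log n)/d)$.

\emph{Step 1: layers of bumps.} Choose a parity uniformly at random and use only
scales $k$ of that parity. For each such $k$, choose $h\in[\Lambda]$ and an
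ordering of $X_k$ uniformly at random. Attach each $j\in X_k$ to the first
$u\in X_k$ with $D_{ju}\le(4h-2)\delta_k$. Call $i\in X_k$ \emph{padded} if all
of $X_k\cap B(i,2\delta_k)$ is attached to the same client. For each $u$, let
$A$ be the set of padded clients attached to $u$, and form the bump $b_A$ if $A$
is nonempty. These bumps, over all the scales in use, form a \emph{layer}. By
Lemma~\ref{lem:bumps}, their supports are disjoint. Draw $T$ independent layers
with the same parity.

Fix $i\in X_k$, and let $m_h=|X_k\cap B(i,4h\delta_k)|$. If the first element of
$X_k\cap B(i,4h\delta_k)$ lies in $B(i,4(h-1)\delta_k)$, then all of
$X_k\cap B(i,2\delta_k)$ is attached to it. Given the right parity, $i$ is
therefore padded in one layer with probability at least
\[
\frac1\Lambda\sum_{h=1}^\Lambda\frac{m_{h-1}}{m_h}
\ge\Bigl(\frac{m_0}{m_\Lambda}\Bigr)^{1/\Lambda}\ge n^{-1/\Lambda}\ge\frac1{2T}.
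\]
So $i$ is padded in some layer with probability at least
$\frac12(1-e^{-1/2})\ge\frac16$.

The bump formed at $u\in X_k$ is supported in $B(u,2^{-k-1})$, and
$r_u\ge2^{-k}$. Lemma~\ref{lem:radii} gives
\begin{equation}\label{eq:info}
I_A:=\sum_jN_jb_A(j)^2\le\delta_k^2\,4^kd\le\frac d{64}\le\frac14\log Q .
\end{equation}

\emph{Step 2: the instance.} Identify $[T]\times[Q]$ with a subset of $[M]$.
Give each bump of each layer an independent uniform color $y_A\in[Q]$. Let the
coordinate $(t,y)$ of $v_j\in\R^M$ be the sum of $b_A(j)$ over the bumps of
layer $t$ with color $y$, and set the other coordinates to zero. By
Lemma~\ref{lem:bumps}(a), $\|v_i-v_j\|_\infty\le D_{ij}$. Define $\mu_j$ by
Lemma~\ref{lem:real} with $\xi$ standard Gaussian.

In case (F), take $\Theta=[M]$ and $\ell(e,z)=\frac12-\frac14\sin z_e$. In case
(P), a volume comparison gives points $\vartheta_1,\dots,\vartheta_M$ in the
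unit ball at mutual distance at least $1/2$. Take
\[
\ell(\theta,z)=\frac12-\sum_{e=1}^M\Bigl(\frac14-\|\theta-\vartheta_e\|_2\Bigr)_+\sin z_e .
\]
At most one term of this sum is nonzero at any $\theta$. Both losses satisfy the
assumptions. Say that an output \emph{names} $e$ if it equals $e$ in case (F),
or lies at distance less than $1/4$ from $\vartheta_e$ in case (P).

Call $\hat\theta_i$ a \emph{hit} if it names some $e$ with $v_{i,e}>0$. For a
standard normal variable $\xi_e$, we have $\E\sin(x+\xi_e)=e^{-1/2}\sin x$. So
$f_i(\hat\theta_i)=1/2$ unless $\hat\theta_i$ is a hit. If $i\in X_k$ is padded
in some layer, then some coordinate of $v_i$ equals $\delta_k\le1/8$, and
\begin{equation}\label{eq:gap}
\min f_i\le\tfrac12-\tfrac14e^{-1/2}\sin\delta_k\le\tfrac12-\delta_k/7 .
\end{equation}

\emph{Step 3: hits are unlikely.} Condition on the layers, and fix a bump $b_A$
of layer $t$. Let $P_y$ be the law of the data given $y_A=y$, and let $P_0$ be
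the law with this bump erased. The other colors remain random in both. Under
$P_0$, the coordinates of layer $t$ have mean zero for all clients in $S_A$,
whatever the other colors are. Hence $L_y=dP_y/dP_0$ is the likelihood ratio of
a Gaussian shift of squared length $I_A$, and $\E_0L_y^2=e^{I_A}$. By the
Cauchy--Schwarz inequality and \eqref{eq:info}, the probability that
$\hat\theta_i$ names $(t,y_A)$ is
\[
\frac1Q\sum_{y=1}^Q\E_0\bigl[L_y\mathbf 1\{\hat\theta_i\text{ names }(t,y)\}\bigr]
\le\frac1Q\sqrt{Qe^{I_A}}\le Q^{-3/8}.
\]
At most one bump in each layer is positive at $i$. So a hit has conditional
probability at most $TQ^{-3/8}\le Q^{-1/4}<0.85$. Together with Step 1 and
\eqref{eq:gap}, this gives
\[
\E\,\Risk_i\ge\frac16\cdot0.15\cdot\frac{\delta_k}7\ge\frac{r_i}{4480\,\Lambda}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $N$ be the
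common sample size and put $\Lambda=\lceil\log_{6/5}\log_2(8n)\rceil$.

\emph{Step 1: choosing scales.} Let $n_k=|X_k|$ and
$\tilde n_k=n_{k-1}+n_k+n_{k+1}$. Then
$\sum_k2^{-k}\tilde n_k\le\frac72\sum_k2^{-k}n_k$. So the scales with
$\tilde n_k\le7n_k$ carry at least half of $\sum_k2^{-k}n_k$. Among them, keep
the nonempty scales of the parity that carries more. This gives a set
$\mathcal K$ of scales with
\begin{equation}\label{eq:scales}
\sum_{k\in\mathcal K}2^{-k}n_k\ge\frac18\sum_ir_i .
\end{equation}

\emph{Step 2: partitioning one scale.} Fix $k\in\mathcal K$, and put
$\delta=\delta_k$ and $V=4^k/N$. For $u\in X_k$, Lemma~\ref{lem:radii} gives
$|B(u,2^{-k-1})|\le V$. Also $r_u^2Nn\ge1$, so $V\le4n$.

Start with $U=X_k$. Pick $u\in U$, and for $0\le h\le\Lambda$ put
\[
A_h=U\cap B(u,2h\delta),\qquad x_h=2V/|A_h|\in[2,8n].
\]
Some $h<\Lambda$ has $x_{h+1}\ge x_h^{5/6}$, since otherwise
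$\log_2x_\Lambda<(5/6)^\Lambda\log_2(8n)\le1$. Make $A=A_h$ a \emph{part}, and
put $A^+=A_{h+1}$. The \emph{level} of the part is the least power of two $m$
with $m\ge x_h^{1/6}$. Then $m\ge2$ and
\begin{equation}\label{eq:part}
|A^+|\le m|A|,\qquad |A|\le128\,V/m^6 .
\end{equation}
Remove $A$ from $U$ and repeat until $U$ is empty. If a client of a later part
lies within $2\delta$ of $A$, then it belongs to $A^+$. Below, sums over $m$
run over powers of two with $m\ge2$, so $\sum_m1/m\le1$.

\emph{Step 3: coloring.} Each level $m$ that occurs has its own palette of $8m$
colors, shared by all scales. Color each part independently and uniformly from
its palette. Delete a client if it lies in $A^+$ for an earlier part $A$ that
has the same color as its own part. The expected number of deleted clients in
$X_k$ is at most $\sum_A|A^+|/(8m_A)\le n_k/8$, where $m_A$ is the level of $A$.
Fix a coloring that deletes no more than this.

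For each part $A$ that still has members, let $b_A$ be the bump of those
members and $S_A$ its support. We keep $|A|$ for the original size. By
Lemma~\ref{lem:bumps}, bumps of the same color have disjoint supports, and so do
bumps of different scales in $\mathcal K$. The supports of scale $k$ and level
$m$ therefore have total size at most $8m\tilde n_k\le56mn_k$. Discard each part
of level $m$ with $|S_A|>448m^2|A|$. This removes at most
$\sum_mn_k/(8m)\le n_k/8$ further clients. So at least $3n_k/4$ clients of $X_k$
\emph{survive}, and each of them has $b_A(i)=\delta$ for its own part $A$.

\emph{Step 4: the instance.} Use one coordinate per color. A color $y$ of level
$m$ gets the variance $\sigma_y^2=1/(8m^2)$, so that $\sum_y\sigma_y^2\le1$. Let
$\Theta$ be the unit ball of $\ell_1$, and let
\[
\ell(\theta,z)=-\sum_y\theta_y\,\sigma_y\sin(z_y/\sigma_y).
\]
This loss is linear in $\theta$, with a gradient of Euclidean norm at most $1$.
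It is $1$-Lipschitz in $z$ for the supremum norm. Give the remaining parts
independent uniform signs $\varepsilon_A$. Put $\alpha=2^{-10}$ and
\[
v_{j,y}=\alpha\sum_{A\text{ of color }y}\varepsilon_Ab_A(j).
\]
By Lemma~\ref{lem:bumps}(a), applied to each sign separately,
$\|v_i-v_j\|_\infty\le2\alpha D_{ij}$. Define $\mu_j$ by Lemma~\ref{lem:real}
with independent coordinates $\xi_y\sim\mathcal N(0,\sigma_y^2)$. Then
\[
f_j(\theta)=-e^{-1/2}\sum_y\theta_y\,\sigma_y\sin(v_{j,y}/\sigma_y).
\]

\emph{Step 5: the signs are hidden.} Let $A$ be a remaining part of scale $k$,
level $m$ and color $y$. Since $N\delta^2V\le1/64$, the bound \eqref{eq:part}
gives
\[
I_A:=\frac{N\alpha^2}{\sigma_y^2}\sum_jb_A(j)^2
\le8m^2N\alpha^2\delta^2\cdot448m^2\cdot\frac{128V}{m^6}\le\frac1{128m^2}.
\]
Different signs affect disjoint sets of independent Gaussian observations. The
posterior mean of $\varepsilon_A$ is therefore
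$\bar\varepsilon_A=\tanh(\sqrt{I_A}\,Y_A)$, where
$Y_A\sim\mathcal N(\varepsilon_A\sqrt{I_A},1)$. It follows that
$\E\bar\varepsilon_A^2\le I_A(1+I_A)\le2I_A$.

Let $i\in X_k$ survive. All bumps that are positive at $i$ have scale $k$, and
there is at most one of each color. Hence
\[
\E\max_{A:\,b_A(i)>0}|\bar\varepsilon_A|
\le\Bigl(\sum_m8m\cdot\frac2{128m^2}\Bigr)^{1/2}<0.4 .
\]
Conditioning on the data and using $\|\hat\theta_i\|_1\le1$, we get
$\E f_i(\hat\theta_i)\ge-0.4\,e^{-1/2}\alpha\delta$. The color $y$ of the part
$A$ that contains $i$ has $|v_{i,y}|=\alpha\delta$ and
$\alpha\delta/\sigma_y\le\sqrt{I_A}\le1/16$. So
$\min f_i\le-0.9\,e^{-1/2}\alpha\delta$, and
$\E\,\Risk_i\ge\alpha\delta_k/4$. Summing over the surviving clients and using
\eqref{eq:scales} gives $\sum_i\E\,\Risk_i\ge c\sum_ir_i/\Lambda$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:expander} and \ref{prop:cube}}

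In this subsection, $L_2$ norms refer to the uniform distribution on the
clients.

\begin{proof}[Proof of Proposition~\ref{prop:expander}]
For a universal $\Delta$ and arbitrarily large $n$, there is a $\Delta$-regular
graph whose random walk matrix $P$ has all nontrivial eigenvalues in
$[-\frac12,\frac12]$ \cite{HLW}. Take $N\ge d$ and $\eta=\sqrt{d/(nN)}$, and let
$D$ be $\eta$ times the graph distance. For $h\le c\log n$,
\[
(h\eta)^2N(i,h\eta)\le d\,h^2\Delta^{h+1}/n<d ,
\]
so $r_i\ge c\eta\log n$.

Give every client the minimizer of the pooled empirical risk. Let
$g_\theta(i)=f_i(\theta)-\frac1n\sum_jf_j(\theta)$. As in the proof of
Theorem~\ref{thm:upper}, $\Risk_i\le C\eta+2\max_\theta|g_\theta(i)|$. We have
$\|g_\theta-Pg_\theta\|_\infty\le\eta$, which implies $\|g_\theta\|_2\le2\eta$
and $\|g_\theta-P^tg_\theta\|_\infty\le t\eta$. With $t=\lceil\log_2M\rceil$,
\[
\frac1n\sum_i\max_\theta|g_\theta(i)|
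\le t\eta+\Bigl(\sum_\theta\|P^tg_\theta\|_2^2\Bigr)^{1/2}
\le t\eta+2^{1-t}\sqrt M\,\eta\le Cd\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Put $\eta=n^{-1/4}N^{-1/2}$ and $\Theta=\{\pm1\}$. We first show that
$\mathfrak R\le4\eta$. The function $g(x)=f_x(1)-f_x(-1)$ changes by at most
$2\eta$ along an edge. Its Fourier--Walsh coefficients thus satisfy
$\sum_S|S|\hat g(S)^2\le k\eta^2$. Estimate $g(x)$ from the data of client $x$,
and project these estimates onto the polynomials of degree at most $k/10$. This
space has dimension at most $\sqrt n$. The result $\tilde g$ satisfies
\[
\E\|\tilde g-g\|_2^2\le10\eta^2+\frac{\sqrt n}{nN}=11\eta^2 .
\]
Choosing each model by the sign of $\tilde g(x)$ costs at most
$|\tilde g(x)-g(x)|$, so $\mathfrak R\le4\eta$.

Now take $Z=\R$, $\mu_x=\mathcal N(v_x,1)$ and
$\ell(\theta,z)=\frac12(1-\theta\sin z)$. If $|v_x|\le k\eta$ and $n$ is large,
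a model of the wrong sign costs at least $|v_x|/2$. Fix a partition.

Suppose at least half of the clients lie in clusters of size at most $n^{1/4}$.
Let $v$ be the constant $\pm\eta\sqrt k$, with a uniform sign. For the data of
such a cluster, the two hypotheses have Kullback--Leibler divergence at most
$2kn^{-1/4}$. So its model has the wrong sign with probability at least $1/3$,
and the average risk is at least $c\eta\sqrt k$.

Otherwise, let $v_x=\frac\eta2\langle\varepsilon,x\rangle$ with $\varepsilon$
uniform on $\{\pm1\}^k$. A Hamming ball of radius $k/100$ has at most $n^{1/10}$
points. In a cluster of size above $n^{1/4}$, at least half of all pairs $x,x'$
therefore differ in at least $k/100$ coordinates. For such a pair, write
$\langle\varepsilon,x\rangle=F+F'$ and $\langle\varepsilon,x'\rangle=F-F'$,
where $F$ and $F'$ are the sums over the coordinates on which $x$ and $x'$ agree
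and differ. These sums are independent. By Chebyshev's inequality and the
central limit theorem, the event that $|F|\le2\sqrt k$ and $F'\ge3\sqrt k$ has
probability at least $c$. On this event, the shared model costs one of the two
clients at least $\eta\sqrt k/4$. Averaging over pairs again gives an average
risk of at least $c\eta\sqrt k$.
\end{proof}

\end{document}
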